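# A short proof of the recovery guarantee for robust GAN-inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust GAN-inversion (RGI) restores a grossly corrupted image by fitting a latent code and an $l_1$-penalized mask together. Mou et al. (2023) proved that, as the tuning parameter tends to zero, the fitted code and mask approach a sparsest explanation of the image. They also proved that the support of the mask is exact once the parameter is small. This paper derives all of these conclusions, under the same assumptions, from one two-sided inequality and one convergent subsequence. The argument applies to any compact latent domain and any $l_p^p$ reconstruction loss.

## 1 Introduction

A generator $G$ trained on clean images can serve as a prior for restoration. GAN-inversion looks for the code $z$ whose image $G(z)$ best matches the input $x$ (Zhu et al., 2016). It underlies methods for inpainting (Yeh et al., 2017) and anomaly detection (Schlegl et al., 2017). However, a few badly corrupted pixels at unknown locations can pull the fit far from the clean image. The RGI method of Mou et al. (2023) therefore learns a mask $M$ along with the code. With residual $r(z):=x-G(z)$, latent domain $\mathbb S$ and tuning parameter $\lambda>0$, it solves

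$$
\min_{z\in\mathbb S,\ M\in\mathbb R^{m\times n}}\ \|(\mathbf 1-M)\odot r(z)\|_2^2+\lambda\|M\|_1. \tag{1}
$$

Their main result, stated as Theorems 1 and 2, gives **convergence** of the code and mask as $\lambda\downarrow0$, and **exact recovery of the support** for all small $\lambda$.

Their proof eliminates $M$ in closed form and studies the resulting piecewise loss. For the code, it counts residuals above a $\lambda$-dependent threshold, splits the candidate codes according to all possible supports, and controls a Hausdorff distance by Cantor's intersection theorem. For the mask, it uses a second decomposition, a uniform lower bound on nonzero residuals, uniform continuity and a second cost count. We are not aware of another proof.

This paper keeps $M$ as a variable, which makes these steps unnecessary. Its contributions are as follows.

**Methodologically**, with $\tilde n:=\min_{z\in\mathbb S}\|r(z)\|_0$ and $I_M$ the indicator of the support of $M$, we show that every optimal solution of (1) satisfies

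$$
\frac{\lambda}{2}\,\|I_M-M\|_1\ \le\ \|(\mathbf 1-M)\odot r(z)\|_2^2\ \le\ \lambda\,\big(\tilde n-\|M\|_1\big). \tag{2}
$$

The upper bound identifies the limit points as $\lambda\downarrow0$ and forces $\|M\|_1\to\tilde n$. The lower bound then forces $I_M$ to have the same limit as $M$. A convergent sequence of binary matrices is eventually constant, so the support is exact. Appendix A contains the entire proof and relies on no result from the papers cited.

**Practically**, the same proof covers the $l_1$ and other power losses. It also shows that the code and the mask are close to one and the same sparsest explanation, uniformly over all optimal solutions.

## 2 Related literature

**Robust GAN-inversion.** The model and both theorems are due to Mou et al. (2023). The two facts behind (2) also occur in their proof: a sparsest explanation costs $\lambda\tilde n$, and each nonzero mask entry satisfies a first-order condition. What is added here is their combination into (2), and the deduction of support recovery from it.

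**Complementarity formulations of sparsity** express $\|r\|_0$ as the least mass of a mask that equals one wherever $r\ne0$. See Feng et al. (2018) and Bi et al. (2014, Section 2), who trace the identity to earlier work. For a feasible set of the form $\|Au-b\|\le\delta$, Bi et al. show that a linear penalty on the complementarity constraint is exact. The squared penalty in (1) is not exact when $\tilde n\ge1$: by (5) below, no entry of an optimal mask equals one.

**Penalty methods.** After division by $\lambda$, problem (1) is the quadratic penalty method for minimizing $\|M\|_1$ subject to $(\mathbf 1-M)\odot r(z)=0$. Comparing with a feasible optimum and passing to a limit is the classical convergence argument for that method (Fiacco & McCormick, 1968; Nocedal & Wright, 2006, Theorem 17.1). We borrow this argument and write it out in full. By itself it leaves open the possibility of small spurious mask entries. The lower bound in (2) excludes them.

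**Penalized observation weights** have a long history in robust estimation, including the outlier processes of Black & Rangarajan (1996). Gao & Feng (2018) and Li et al. (2023) put lasso-type penalties on such weights in linear regression and study outlier identification under statistical assumptions. The setting here is deterministic, and $G$ is only assumed continuous.

## 3 Robust GAN-inversion

**Overview.** We first state the guarantee, then consider generator fine-tuning, and finally discuss other losses and rates.

**Notation.** Matrix norms are taken entrywise, and $\|T\|_0$ counts the nonzero entries of $T$. The binary matrix $I_T$ equals one exactly where $T$ is nonzero. The symbol $\odot$ denotes the entrywise product, and $\mathbf 1$ is the all-ones matrix. We write $d_\infty(a,B):=\inf_{b\in B}\|a-b\|_\infty$. "Optimal" always means globally optimal.

### 3.1 The recovery guarantee

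Let $x\in\mathbb R^{m\times n}$ and $G:\mathbb R^d\to\mathbb R^{m\times n}$. Problem (1) is a surrogate for

$$
\min_{z\in\mathbb S,\ M\in\mathbb R^{m\times n}}\ \|(\mathbf 1-M)\odot r(z)\|_2^2\quad\text{s.t.}\quad\|M\|_0\le n_0. \tag{3}
$$

The assumptions are:

- (i) some $z^*\in\mathbb S$ satisfies $\|r(z^*)\|_0\le n_0$;
- (ii) $\mathbb S\subset\mathbb R^d$ is compact (Mou et al. take $[-R,R]^d$);
- (iii) the reconstruction loss is the squared $l_2$ norm, as written in (1) and (3);
- (iv) $G$ is continuous.

Problem (1) has optimal solutions, since its objective is continuous and at least $\lambda\|M\|_1$. Let $(\hat z(\lambda),\hat M(\lambda))$ be any one of them. Let $\mathcal Z^*$ be the set of optimal codes of (3), and put

$$
\tilde{\mathcal Z}:=\{z\in\mathbb S:\|r(z)\|_0=\tilde n\},\qquad
\tilde{\mathcal M}:=\{I_{r(z)}:z\in\tilde{\mathcal Z}\},\qquad
M^*:=I_{r(z^*)}.
$$

The set $\tilde{\mathcal Z}$ is nonempty because $\|r(z)\|_0$ takes finitely many values. By definition, each member of $\tilde{\mathcal M}$ is a binary matrix with $\tilde n$ ones.

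**Theorem 1** (Recovery of the code; Mou et al., 2023). *Under (i)–(iv),*

$$
d_\infty(\hat z(\lambda),\mathcal Z^*)\to0\quad\text{and}\quad d_\infty(\hat z(\lambda),\tilde{\mathcal Z})\to0\qquad\text{as }\lambda\downarrow0.
$$

*In particular, if $\tilde{\mathcal Z}=\{z^*\}$, then $\hat z(\lambda)\to z^*$.*

**Remark.** In the unique case, continuity gives $G(\hat z(\lambda))\to G(z^*)$. No condition is placed on the magnitude of the corruption.

**Theorem 2** (Recovery of the mask; Mou et al., 2023). *Under (i)–(iv), $d_\infty(\hat M(\lambda),\tilde{\mathcal M})\to0$ as $\lambda\downarrow0$. There is also a $\tilde\lambda>0$, independent of the choice of optimal solutions, such that*

$$
I_{\hat M(\lambda)}\in\tilde{\mathcal M}\qquad\text{for all }0<\lambda\le\tilde\lambda.
$$

*In particular, if $\tilde{\mathcal Z}=\{z^*\}$, then $\hat M(\lambda)\to M^*$, and $I_{\hat M(\lambda)}=M^*$ for all $0<\lambda\le\tilde\lambda$.*

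**Remark.** The original statements write the limits as "$\downarrow0$", and the original proof bounds each error by a quantity that decreases to zero. Our proof gives this too: the supremum of each error, over all optimal solutions with parameter in $(0,\lambda]$, decreases to zero as $\lambda\downarrow0$. The errors themselves need not be monotone, as Section 4 shows.

The two theorems are proved together in Appendix A.

### 3.2 Relaxed robust GAN-inversion

The relaxed method of Mou et al. also optimizes the generator parameters $\theta$. If $(z,\theta)$ ranges over a compact set and $G(z;\theta)$ is jointly continuous, both theorems apply with $(z,\theta)$ as the code. The minimum $\tilde n$ is then taken over $\theta$ as well. If some admissible generator reproduces $x$ exactly, then $\tilde n=0$ and (2) forces every optimal mask to vanish. Recovery of the corrupted region thus requires a limit on fine-tuning.

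### 3.3 Discussions

**Other losses.** Replace $\|\cdot\|_2^2$ by $\|\cdot\|_p^p$ in (1) and (3), for any $p>0$. At an optimal solution, the first-order condition for an entry $M_{ij}\notin\{0,1\}$ gives

$$
|1-M_{ij}|^p\,|r_{ij}(z)|^p=\frac{\lambda}{p}\,|1-M_{ij}|.
$$

This identity is trivially true when $M_{ij}=1$. Hence (2) holds for the new loss, with $\lambda/p$ in place of $\lambda/2$. The rest of Appendix A is unchanged apart from this constant, so both theorems remain valid.

**Rates.** Neither proof gives a numerical value for $\tilde\lambda$, since both depend on a compactness argument. The original proof yields an $O(\lambda)$ bound on the mask error, which is not part of the theorem statements. Appendix B recovers that bound with the same constant.

## 4 Case study

Two small examples show that "$\downarrow0$" cannot be read as monotonicity along every choice of optimal solutions. In both, $\mathbb S=[-1,1]$, $x=0$ and $G=-r$. They play no part in the proof of the theorems.

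### 4.1 The error of the code

Let $n_0=1$ and $r(z)=(t,t,1-t)$, where $t=\max\{z,-2z\}$. Then $\mathcal Z^*=\tilde{\mathcal Z}=\{0\}$. By the theorems, for small $\lambda$ an optimal mask has the form $(0,0,1-w)$, and $t\to0$. Equation (5) gives $2|w|(1-t)^2=\lambda$, so $|w|\sim\lambda/2$. Since $t$ minimizes $2t^2+w^2(1-t)^2$ over $[0,2]$,

$$
t=\frac{w^2}{2+w^2}\sim\frac{\lambda^2}{8}.
$$

Both $z=t$ and $z=-t/2$ are optimal. Choose the first for rational $\lambda$ and the second for irrational $\lambda$. The error is asymptotic to $\lambda^2/8$ and $\lambda^2/16$ respectively, so it is not monotone on any interval $(0,\delta)$.

### 4.2 The error of the mask

Let $n_0=2$ and $r(z)=\big((2+z)^{-1/2},(2-z)^{-1/2}\big)$, so that $\tilde{\mathcal M}=\{(1,1)\}$. For fixed $z$ and $\lambda<2/3$, the best mask has entries $1-\lambda(2\pm z)/2$ and objective value $2\lambda-\lambda^2$. Every $z$ is therefore optimal. Choosing $z=1$ for rational $\lambda$ and $z=0$ otherwise gives mask errors $3\lambda/2$ and $\lambda$. Again the error is not monotone on any interval $(0,\delta)$.

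## 5 Conclusion

The recovery guarantee for RGI follows from bounding the reconstruction loss on both sides. The upper bound gives convergence of the code and mask, and the lower bound turns that convergence into exact recovery of the support. As in the original work, the guarantee concerns global minimizers and does not address whether a gradient method finds them.

## Appendix A: Proof of Theorems 1 and 2

**Claim.** *For every $\varepsilon>0$ there is a $\lambda_\varepsilon>0$ with the following property. If $(z,M)$ is optimal for (1) with $0<\lambda\le\lambda_\varepsilon$, then some $\tilde z\in\tilde{\mathcal Z}$ satisfies*

$$
\|z-\tilde z\|_\infty<\varepsilon,\qquad\|M-I_{r(\tilde z)}\|_\infty<\varepsilon,\qquad I_M=I_{r(\tilde z)}. \tag{4}
$$

The claim gives every assertion about $\tilde{\mathcal Z}$ and $\tilde{\mathcal M}$, including the case $\tilde{\mathcal Z}=\{z^*\}$. One may take $\tilde\lambda=\lambda_\varepsilon$ for any fixed $\varepsilon$. The assertion about $\mathcal Z^*$ follows because $\tilde{\mathcal Z}\subseteq\mathcal Z^*$. Indeed, for $\tilde z\in\tilde{\mathcal Z}$, the pair $(\tilde z,I_{r(\tilde z)})$ has zero loss, and it is feasible for (3) since $\tilde n\le n_0$.

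### A.1 Proof of inequality (2)

Let $(z,M)$ be optimal for (1). For any $\tilde z\in\tilde{\mathcal Z}$, the competing pair $(\tilde z,I_{r(\tilde z)})$ has objective value $\lambda\tilde n$. This gives the upper bound.

If $M_{ij}\ne0$, the objective is differentiable in that entry, and its derivative $-2(1-M_{ij})\,r_{ij}(z)^2+\lambda\operatorname{sign}(M_{ij})$ vanishes. Thus

$$
2\,|1-M_{ij}|\,r_{ij}(z)^2=\lambda\qquad\text{whenever }M_{ij}\neq0. \tag{5}
$$

Multiplying by $|1-M_{ij}|/2$ and summing over these entries gives the lower bound:

$$
\frac\lambda2\,\|I_M-M\|_1=\sum_{M_{ij}\ne0}(1-M_{ij})^2\,r_{ij}(z)^2\le\|(\mathbf 1-M)\odot r(z)\|_2^2.\qquad\square
$$

### A.2 Proof of the claim

Suppose the claim fails for some $\varepsilon$. Then there are $\lambda_k\to0$ and corresponding optimal solutions $(z_k,M_k)$, none of which satisfies (4) for any $\tilde z\in\tilde{\mathcal Z}$. By (2), $\|M_k\|_1\le\tilde n$. Since $\mathbb S$ is compact, we may pass to a subsequence with $(z_k,M_k)\to(\bar z,\bar M)$ and $\bar z\in\mathbb S$.

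By (2), the loss at $(z_k,M_k)$ is at most $\lambda_k\tilde n$, so continuity gives $(\mathbf 1-\bar M)\odot r(\bar z)=0$. In other words, $\bar M$ equals one on the support of $r(\bar z)$. Together with the minimality of $\tilde n$, this yields

$$
\tilde n\le\|r(\bar z)\|_0\le\|\bar M\|_1\le\tilde n.
$$

Equality holds throughout. Hence $\bar z\in\tilde{\mathcal Z}$ and $\bar M$ has no mass off that support, so $\bar M=I_{r(\bar z)}$.

Finally, the two ends of (2) give

$$
\|I_{M_k}-M_k\|_1\le2\big(\tilde n-\|M_k\|_1\big)\longrightarrow2\big(\tilde n-\|\bar M\|_1\big)=0.
$$

So the binary matrices $I_{M_k}$ converge to $I_{r(\bar z)}$, and therefore equal it for large $k$. Thus $(z_k,M_k)$ satisfies (4) with $\tilde z=\bar z$ for large $k$, a contradiction. This proves the claim and both theorems. $\blacksquare$

## Appendix B: The rate for the mask

This appendix is not needed for the theorems. It recovers the bound $2\lambda/s^2$ from the proof of Mou et al., using their residual gap $s$ (compare also Bi et al., 2014, Lemma 3.2).

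If $\tilde n=0$, then (2) gives $\hat M(\lambda)=0$ and the error is zero. Otherwise, let $\sigma(z)$ be the $\tilde n$-th largest of the numbers $|r_{ij}(z)|$. This function is continuous and positive on the compact set $\mathbb S$, so $s:=\inf_{\tilde{\mathcal Z}}\sigma>0$. For $\tilde z\in\tilde{\mathcal Z}$, every nonzero entry of $r(\tilde z)$ has absolute value at least $s$.

By uniform continuity, choose $\varepsilon$ so that $\|r(z)-r(z')\|_\infty\le s/2$ whenever $z,z'\in\mathbb S$ and $\|z-z'\|_\infty<\varepsilon$. For $\lambda\le\lambda_\varepsilon$, take $\tilde z$ from (4). The masks $\hat M(\lambda)$ and $I_{r(\tilde z)}$ have the same support, and $|r_{ij}(\hat z(\lambda))|\ge s/2$ on it. Equation (5) now gives

$$
d_\infty(\hat M(\lambda),\tilde{\mathcal M})\le\|\hat M(\lambda)-I_{r(\tilde z)}\|_\infty\le\frac{2\lambda}{s^2}.\qquad\square
$$
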